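# The Chance of No Regret in Discrete Prediction Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how likely a player can be to finish a prediction game with less than the minimax regret, when the feedback is partial and the adversary reacts to past actions. Piccolboni and Schindelhauer showed that insufficient feedback lets the adversary force linear regret with probability 1/2. We ask what the true probability is, in those games and in all others.

We show that non-trivial finite games come in exactly seven types. The best probability of having no regret after $T$ rounds is $\exp(-T^{\alpha+o(1)})$. The exponent $\alpha$ is $0$, $1/4$ or $1/3$ for games with minimax regret $\sqrt T$; it is $1/3$, $2/5$ or $4/9$ for games with minimax regret $T^{2/3}$; and it is $1/2$ for games with linear regret. The type is given by explicit linear conditions on the loss and feedback matrices.

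We obtain the exponent for every regret threshold up to a constant fraction of the minimax rate. In particular, in the multi-armed bandit problem with binary losses, regret $\Omega(\sqrt T)$ can be forced with probability $1-\exp(-\Omega(T^{1/3}))$, and the power $1/3$ is optimal.

## 1 Introduction

Consider a server that sends each of $T$ packets over one of two links and learns only whether that packet was dropped. The competing traffic may react to its past choices. In the worst case, the server must expect to lose about $\sqrt T$ more packets than it would have on the better link. This leaves open whether the server could match the better link in one run out of ten.

The question makes sense even for a server that receives no acknowledgements. If the drops are fixed in advance, it can toss a coin, stay on one link, and have no regret half of the time. Reactive traffic punishes this plan, but other plans remain.

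Both examples are prediction games in the sense of [PS00], now called finite partial monitoring games. That paper shows that, when sub-linear expected regret is impossible, linear regret can be forced with probability $1/2$. Its adversary is allowed to react to the player, but its lower bound does not use this freedom. We determine what the freedom is worth.

Let $P_T(r)$ be the largest probability of regret at most $r$ that a player can guarantee. We prove that, up to logarithmic factors, $-\ln P_T(r)$ is the quantity $D$ in Table 1, for all $r$ from $0$ to a constant fraction of the minimax rate $\bar r$. For type 1 this means that it is at most polylogarithmic.

| type | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\bar r$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ | $T$ |
| $D$ | $1$ | $T^{1/4}$ | $T^{1/3}$ | $T^{1/3}$ | $\min(T^{2/5},T/r)$ | $T^{4/9}$ | $\min(T^{1/2},(T/r)^2)$ |

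*Table 1: The seven types.*

Informally, a player can be lucky in two ways. Suppose that its choice matters in $N$ rounds. It can guess enough missing feedback to keep its regret near $x$, with probability about $\exp(-(N/x)^2)$. Its coin tosses can also save it a loss of $x$, with probability about $\exp(-x^2/N)$. The two exponents balance at $\sqrt N$. The adversary may reduce $N$ in order to hide the decisive rounds among rounds in which the actions tie. The types reflect how well it can do so.

The expected regret is well understood. The $T^{3/4}$ bound of [PS00] was improved to $T^{2/3}$ in [CBLS06]. The classification into the rates $0$, $\sqrt T$, $T^{2/3}$ and $T$ is due to [BFPRS14] and was completed in [LS19]. High-probability upper bounds appear in [CBLS06, LS19, FRSS22], and [GL16] gives lower bounds on the upper tail of bandit regret.

Our subject is the lower tail. No argument based on sequences fixed in advance can bring the success probability below $1/K$, where $K$ is the number of actions, because a random constant action is the best one with that probability. The closest result we know is qualitative: under partial monitoring, a convex set can be neither approachable nor excludable [Per11]. We know of no earlier determination of the exponents in Table 1, even for bandits.

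Several ideas in the proofs have precedents. An adversary that compares the player's mixed action with a threshold was used against Exp3 in [DH06]. We move the threshold by gradient steps, and use the fact that such steps cannot have much negative regret [GM16]. The resulting system is unstable, and we analyze it with the volume argument behind the data-rate theorem of control theory [TM04].

On the player's side, Lemma 5 is a version of exploration by optimisation [LS20, LG21], in the high-probability form of [FRSS22]. Saving negative regret for later use resembles the accounts of [DH06]. Replacing feedback by guesses is used for another purpose in [HW26].

Section 2 sets up the model. Section 3 describes an adversary and bounds the chance of escaping it. Section 4 defines the types, gives an example of each, and tunes the adversary to them. Section 5 gives a matching algorithm, and Section 6 lists some open problems.

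## 2 The Model

A game is given by $R\times K$ matrices $L$ and $F$, where $L$ has entries in $[0,1]$. We write $L_c\in\mathbb R^R$ for column $c$ of $L$. Each round $t=1,\dots,T$ proceeds as follows.

1. The adversary, knowing all earlier actions, picks an outcome $y_t\in[R]$.
2. The player, not knowing $y_t$, picks an action $g_t\in[K]$ and loses $L_{g_t}(y_t)$.
3. The player is told $F_{y_t,g_t}$.

The feedback of an action partitions $[R]$ into sets, which we call the *classes* of that action. Both sides may randomize. We put
$$\mathrm{Reg}=\sum_{t}L_{g_t}(y_t)-\min_c\sum_tL_c(y_t),$$
$$P_T(r)=\max_{\text{player}}\ \min_{\text{adversary}}\Pr[\mathrm{Reg}\le r],\qquad \Lambda_T(r)=-\ln P_T(r).$$
For fixed $T$ and $r$ this is a finite zero-sum game. Hence a single randomized adversary holds all players to $P_T(r)$.

Constants may depend on $(F,L)$ but not on $T$ or $r$, and $T$ is assumed large. Vectors are squared coordinatewise, and $u(B)=\sum_{y\in B}u(y)$. The *gap* of action $c$ at a distribution $q$ on $[R]$ is
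$$\Delta_c(q)=q\cdot L_c-\min_{c'}q\cdot L_{c'}.$$

Let $V$ contain one action for each vertex of the polyhedron $\operatorname{conv}\{L_c\}+\mathbb R_{\ge0}^R$. Some action in $V$ is always best in hindsight. Two actions of $V$ form an *edge* if their columns span a bounded edge of the polyhedron. These are the neighbouring actions of [PS00, LS19]. We need two facts about them.

- **(F1)** For each edge, some distribution with full support gives both of its actions gap zero. Indeed, a linear function whose set of minimizers is a bounded face must have positive coefficients.
- **(F2)** If $a,c\in V$ and $\Delta_a(q)=0$, then a path of edges joins $c$ to $a$ through actions with gap at most $\Delta_c(q)$. Indeed, the simplex method reaches an optimal vertex without using unbounded edges, and the graph of the optimal face is connected.

A game without edges has an action that is best for every outcome, so $P_T(0)=1$. We call such games *trivial* and exclude them.

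In any other game, the adversary can repeat one uniformly random outcome throughout. With probability at least $1/R$, the first action is not a best reply to it. Thus $\Lambda_T(0)\ge1/R$.

## 3 The Basic Adversary

Fix an edge, number its actions $1$ and $2$, and let $d=L_1-L_2$. The adversary has the following parameters:

- a distribution $q$ with full support and $\Delta_1(q)=\Delta_2(q)=0$;
- a vector $n$ with $n([R])=0$ and $n\cdot d=2$;
- numbers $\delta,w>0$ and $\lambda\in(0,1]$.

Write $\Delta_c=\Delta_c(q)$, and put
$$M=(\delta T/w)^2,\qquad \chi_c=\sum_{B\text{ a class of }c}\frac{n(B)^2}{q(B)}.$$
We require, for all outcomes $y$, all actions $c$ and $j\in\{1,2\}$,
$$\delta|n(y)|\le q(y)/2,\qquad M\le T,\tag{1}$$
$$\chi_c\le\frac{T^2}{32w^3}\Big(\Delta_c+\frac wT\Big),\tag{2}$$
$$\lambda\,q\cdot(L_c-L_j)^2\le\frac1{32}\Big(\Delta_c+\frac wT\Big).\tag{3}$$
Condition (2) makes information expensive, and (3) makes variance expensive.

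Fix a player, and call the sequence of its actions and feedback its *record*. Let $p_t$ be the conditional distribution of $g_t$ given the record so far. The adversary can compute $p_t$. It plays as in Fig. 1, where clip is projection onto $[-1,1]$.

```
draw X(0) uniformly from [-w/8, w/8]
for t from 1 to T do
    s(t) := Σ_c p_t(c) n·(L_c - (L_1 + L_2)/2)
    if |X(t-1)| ≤ w then z(t) := clip( (δT/w)(s(t) + X(t-1)/w) )
                    else z(t) := 0
    draw y_t from q + δ z(t) n
    X(t) := X(t-1) + δ z(t)
od
```
*Figure 1: The basic adversary.*

Let $G=\sum_{t,c}p_t(c)\Delta_c$, and let $N$ count the rounds with $|z_t|=1$. Call a play *controlled* if $|X_T|\le w$, $N\le T/2$ and $G\le w$. For $j=1,2$, let $\bar R_j$ be the sum over $t$ of the conditional means of $(L_{g_t}-L_j)(y_t)$, given $X_0$ and the past.

**Lemma 1** *If the play is not controlled, then $\max_j\bar R_j\ge 3G/4+w/8$.*

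**Proof:** From $q\cdot d=0$ and $n\cdot d=2$ we get
$$\max_j\bar R_j=G+\sum_t\delta z_ts_t+|X_T-X_0|.$$
The quantity $\delta z_t(s_t+X_{t-1}/w)$ is never negative, and it is at least $w/T$ when $|z_t|=1$. Also $\delta z_tX_{t-1}\le(X_t^2-X_{t-1}^2)/2$. Therefore
$$\sum_t\delta z_ts_t\ge \frac{wN}T-\frac{X_T^2}{2w}.$$
By (1), $\delta\le w/\sqrt T$, so $|X_T|\le3w/2$. It follows that
$$\max_j\bar R_j\ge G+\frac{wN}{T}+\frac{|X_T|}4-\frac w8 .$$
Each of the three ways of failing to be controlled now gives the claim. ■

**Lemma 2** *The play is controlled with probability at most $9e^{-M/16}$.*

**Proof:** Fix a complete record $\omega$. It determines $s_1,\dots,s_T$. In a controlled play the else branch is never taken, so $X_T$ is obtained from $X_0$ by composing the maps
$$x\mapsto x+\delta\operatorname{clip}\big((\delta T/w)(s_t+x/w)\big).$$
These maps are increasing and piecewise linear. Their slope is $1+M/T$ where the clip is inactive and $1$ elsewhere.

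At almost every starting point that makes $\omega$ controlled, the composition therefore has slope at least $(1+M/T)^{T/2}\ge e^{M/4}$. It maps these points injectively into $[-w,w]$. So they form a set of length at most $2we^{-M/4}$, which has probability at most $8e^{-M/4}$ under the law of $X_0$.

The record is not independent of $X_0$, so we compare it with the record produced by independent outcomes drawn from $q$. Given $X_0$, the likelihood ratio is
$$Z=\prod_t\Big(1+\delta z_t\frac{n(B_t)}{q(B_t)}\Big),$$
where $B_t$ is the class observed in round $t$. Summing the previous estimate over records gives
$$\Pr[\text{controlled},\ Z\le e^{M/8}]\le8e^{-M/8}.$$

Under the true law, factor $t$ of $Z$ has conditional mean $1+\delta^2z_t^2\sum_cp_t(c)\chi_c$. By (2),
$$\mathbf E\Big[Z\exp\Big(-\frac M{32}\Big(1+\frac Gw\Big)\Big)\Big]\le1 .$$
Markov's inequality gives $\Pr[G\le w,\ Z>e^{M/8}]\le e^{-M/16}$. Adding the two bounds proves the lemma. ■

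**Theorem 1** *If (1)–(3) hold, then $P_T(w/32)\le9e^{-M/16}+2e^{-\lambda w/32}$.*

**Proof:** Let $R_j=\sum_t(L_{g_t}-L_j)(y_t)$. For $|\xi|\le1$ we have $e^{-\lambda\xi}\le1-\lambda\xi+\lambda^2\xi^2$. The outcome distribution is at most $3q/2$ coordinatewise, so (3) yields
$$\mathbf E\exp\Big(\lambda\big(\bar R_j-R_j-\tfrac3{64}(G+w)\big)\Big)\le1 .$$
Except with probability $2e^{-\lambda w/32}$, both values of $j$ thus satisfy
$$R_j\ge\bar R_j-\tfrac3{64}(G+w)-\tfrac w{32}.$$
If in addition the play is not controlled, Lemma 1 gives $\mathrm{Reg}\ge3w/64>w/32$. Lemma 2 completes the proof. ■

## 4 Types, Examples and Lower Bounds

The adversary benefits from outcomes on which the good actions tie. Such outcomes can add noise to the feedback without giving the player any variance to gamble on. To describe them, fix an edge $\{1,2\}$ and define
$$\begin{aligned}
C_0&=\{q:\Delta_1(q)=\Delta_2(q)=0\},\\
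A_k&=\{c\in[K]:\Delta_c(q)=0\text{ for all }q\in C_k\},\\
C_{k+1}&=\{q\in C_0:\ q\cdot(L_c-L_1)^2=0\text{ for all }c\in A_k\}.
\end{aligned}$$
Let $Y_k$ be the union of the supports of the distributions in $C_k$. The sets $C_k$ and $Y_k$ decrease with $k$, and the sets $A_k$ increase. By (F1), $Y_0=[R]$. All actions in $A_k$ have the same loss on each outcome in $Y_{k+1}$.

Let $W_{ij}$ be the span of the indicator vectors of those classes that belong to an action in $A_i$ and are disjoint from $Y_j$. An index $*$ means that the corresponding restriction is dropped. We obtain an increasing chain of subspaces:
$$\begin{aligned}
U_1&=W_{01},& U_2&=W_{0*}\cap(W_{02}+W_{11}),& U_3&=W_{0*},\\
U_4&=W_{0*}+W_{11},& U_5&=W_{1*}+W_{*1},& U_6&=W_{**},\qquad U_7=\mathbb R^R.
\end{aligned}$$
The *type of the edge* is the least $k$ such that $d=L_1-L_2$ lies in $U_k$. The *type of the game* is the largest type of any of its edges.

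The conditions $d\in U_3$ and $d\in U_6$ are local and global observability [LS19]. Hence types 1–3, types 4–6 and type 7 are the games with minimax rates $\sqrt T$, $T^{2/3}$ and $T$, respectively.

All seven types occur with four outcomes. Take $y=(y_1,y_2)\in\{0,1\}^2$, and let actions 1 and 2 lose $y_1$ and $y_2$.

| type | feedback of actions 1, 2 | further actions |
|---|---|---|
| 1 | $y$ | none |
| 2 | own loss | one that loses $\max(y_1,y_2)$ and shows $y$ |
| 3 | own loss | none |
| 4 | none | one that loses $\max(y_1,y_2)$ and shows $y$ |
| 5 | none | one that loses $1$ and shows $y$ |
| 6 | none | two that lose $1$ and show $y_1$ and $y_2$, respectively |
| 7 | none | none |

In each game the only edge is $\{1,2\}$, with $A_0=\{1,2\}$ and $Y_1=Y_2=\{00,11\}$. The action losing $\max(y_1,y_2)$ belongs to $A_1$, and the actions losing $1$ do not. The types can now be read off from $d=\mathbf 1_{10}-\mathbf 1_{01}$.

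The $K$-armed bandit with binary losses also has type 3. For the edge $\{1,2\}$ we have $A_0=A_1=\{1,2\}$, and $Y_2$ contains $(0,0,1,\dots,1)$ and $(1,\dots,1)$. Thus $W_{02}=W_{11}=0$, while $d\in W_{0*}$.

If $C_1$ is empty, then $U_1=U_3$ and $U_4=U_6$. Games in which neighbouring actions never tie therefore have type 1, 4 or 7. For instance, the quality control problem of [PS00] has type 1. If $C_2$ is empty, then $U_2=U_3$.

**Theorem 2** *For every game of type $2,\dots,7$ there is $\gamma>0$ such that $\Lambda_T(r)=\Omega(D)$ for $0\le r\le\gamma\bar r$.*

**Proof:** Take an edge whose type $k$ is that of the game. Let $U'=W_{02}+W_{11}$ if $k=3$, and $U'=U_{k-1}$ otherwise. Then $d\notin U'$.

In fact $d\notin U'+\mathbb R\mathbf 1$. For $k\ge4$, this is because $U'$ contains the constants. For $k=2,3$, it is because $d$ and all of $U'$ vanish on the non-empty set $Y_{k-1}$. So we can choose $n$ orthogonal to $U'$ and to $\mathbf 1$, with $n\cdot d=2$.

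Fix a point $q^i$ in the relative interior of each non-empty $C_i$. Its support is $Y_i$. Gaps are linear and non-negative on $C_0$, so $\Delta_c(q^i)>0$ exactly when $c\notin A_i$.

Choose $q$, $\rho$ and $w$ from the following table, and put $\lambda=w/(\rho T)$. The required points $q^i$ exist by the remarks before the theorem.

| type | $q$ proportional to | $\rho$ | $w$ | $c\in A_0$ | $c\in A_1\setminus A_0$ | $c\notin A_1$ |
|---|---|---|---|---|---|---|
| 2 | $q^1+\rho q^0$ | $T^{-1/4}$ | $T^{1/2}$ | $1;\ 0$ | $\rho^{-1};\ \rho$ | $\rho^{-1};\ 1$ |
| 3 | $q^2+\sqrt\rho\,q^1+\rho q^0$ | $T^{-1/3}$ | $T^{1/2}$ | $1;\ 0$ | $\rho^{-1/2};\ \rho$ | $\rho^{-1};\ \sqrt\rho$ |
| 4 | $q^0$ | $1$ | $T^{2/3}$ | $0;\ 0$ | $1;\ 1$ | $1;\ 1$ |
| 5 | $q^1+\rho q^0$ | $w^3/T^2$ | in $[T^{3/5},T^{2/3}]$ | $0;\ 0$ | $1;\ \rho$ | $\rho^{-1};\ 1$ |
| 6 | $q^1+\rho q^0$ | $T^{-1/9}$ | $T^{2/3}$ | $0;\ 0$ | $0;\ \rho$ | $1;\ 1$ |
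| 7 | $q^0$ | $1$ | in $[T^{3/4},T]$ | $0;\ 0$ | $0;\ 1$ | $0;\ 1$ |

An entry "$a;\ b$" states that $\chi_c=O(a)$ and $\Delta_c(q)=\Omega(b)$. The bounds on $\chi_c$ follow from two observations. First, $n(B)=0$ whenever $\mathbf 1_B\in U'$. Second, if $B$ meets $Y_i$, then $q(B)$ is at least a constant times the coefficient of $q^i$.

In the first five rows, $T^2/w^3$ equals $\rho^{-2}$, $\rho^{-3/2}$, $1$, $\rho^{-1}$ and $1$. In the first two rows, $T/w^2=1$. Hence (2) holds up to a constant factor in every row.

The same is true of (3).

- For $c\in A_0$, we have $q\cdot(L_c-L_j)^2=O(\rho)$ and $\lambda\rho=w/T$.
- For $c\notin A_0$ and $k\ne3$, we have $\lambda\le\rho=O(\Delta_c)$.
- For $k=3$, we have $\lambda=\sqrt\rho$. This is $O(\Delta_c)$ if $c\notin A_1$. If $c\in A_1\setminus A_0$, then $q\cdot(L_c-L_j)^2=O(\sqrt\rho)$ and $\Delta_c=\Omega(\rho)$.

Multiply $w$ by a small constant to make (2) exact, and then multiply $\lambda$ by a small constant to make (3) exact. Let $\delta$ be a small constant times $\rho$. Then $M=\Theta(\lambda^{-2})=O(T^{2/3})$, so (1) holds. In terms of the original $w$ and $\lambda$, Theorem 1 gives a constant $\gamma'>0$ with
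$$P_T(\gamma'w)\le11\exp\big(-\Omega(\min(\lambda^{-2},\lambda w))\big).$$

Row by row, the minimum equals $T^{1/4}$, $T^{1/3}$, $T^{1/3}$, $T/w$, $T^{4/9}$ and $(T/w)^2$. For types 5 and 7, take the smallest permitted $w$ with $\gamma'w\ge r$. The factor 11 is absorbed when $T$ is large and $\gamma$ is small. ■

## 5 The General Algorithm

We first design a player who receives help, and then let it guess the help.

An *advised* player may ask for *hints* after $y_t$ is fixed and before it acts. A hint $h$ is drawn from a distribution $Q$ on a finite set, and $Q$ may depend on $y_t$ and on the whole past. Each request also specifies a *substitute* distribution $P$, which depends only on what the player has seen. The *cost* of the hint is $\ln(Q(h)/P(h))$, and it may be negative.

**Lemma 3** *Suppose that against every adversary, with probability at least $1/2$, an advised player has regret at most $r$ and total cost at most $b$. Then $\Lambda_T(r)\le b+\ln2$.*

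**Proof:** Drawing each hint from its substitute gives an ordinary player, who may act arbitrarily if the hints are inconsistent. A play of total cost $x$ then has $e^{-x}$ times the probability it had before. ■

Already the simplest use of hints is optimal in part of the range.

**Lemma 4** *In every game, $\Lambda_T(r)=O((T/r)^2)$ for $T^{3/4}\le r\le T$.*

**Proof:** Split the rounds into $J\le T$ blocks of length at most $2T/J$. After each block, ask for the outcome of a uniformly random round of that block. With the uniform substitute on $[R]$, this costs at most $\ln R$. Multiplying the losses on that outcome by the block length gives unbiased estimates of the block losses.

Feed these estimates to Hedge, whose regret on any $J$ loss vectors in $[0,1]^K$ is $O(\sqrt{J\ln K})$ [FS97]. Within each block, draw actions independently from its current weights. The regret on the estimates is $O(T/\sqrt J)$.

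For each constant action, the estimation errors form a martingale with $J$ increments of size $O(T/J)$. The errors from drawing actions form a martingale with $T$ bounded increments. Hence $\mathbf E\max(\mathrm{Reg},0)=O(T/\sqrt J)$. Take $J$ to be a large constant times $(T/r)^2$, and apply Markov's inequality and Lemma 3. ■

For the general case put $\tau=\ln T$. We use three kinds of hints.

- At the start of each round, the advisor either stays silent or sends a **message**. A message contains $y_t$ and the number of past occurrences of each outcome–action pair. The substitute is silent with probability $1-1/T$ and is otherwise uniform. A message costs $O(\tau)$.
- In a **gamble** $(a,c)$ with parameter $\lambda\in(0,1]$, the hint selects one of the two actions, with probabilities proportional to $e^{-\lambda L_a(y_t)}$ and $e^{-\lambda L_c(y_t)}$. The player plays it and ignores the feedback. The substitute is a fair coin.
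- In a **probe** $(a,y)$, the player plays $a$ and is told whether $y_t=y$. The substitute says yes with probability $1/T$, so a yes costs $\tau$.

All silences and negative answers together cost at most 4, and we leave them out of the accounting.

For a given $\lambda$, consider the *extended game*. Its moves $j$ are the actions, the gambles and the probes. The loss $L_j$ of a move is its true loss plus $1/\lambda$ times its cost.

A probe has classes $\{y\}$ and $[R]\setminus\{y\}$, and loss $L_a+(\tau/\lambda)\mathbf 1_y$. A gamble has the single class $[R]$. Whichever action is selected, its loss is
$$L_{(a,c)}=-\frac1\lambda\ln\frac{e^{-\lambda L_a}+e^{-\lambda L_c}}2\ \le\ \frac{L_a+L_c}2-\frac{\lambda}{10}(L_a-L_c)^2.\tag{4}$$
Here we used $\ln\cosh x\ge0.4x^2$ for $|x|\le1/2$. Coordinatewise, this loss lies between $L_a$ and $L_c$.

The next lemma reduces the extended game to a one-round problem. For a distribution $\nu$ on $V\times[R]$ with outcome marginal $q$, define
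$$u_b(y)=\nu(b,y)-\nu(b)q(y),\qquad I_j=\max_{b\in V}\sum_B\frac{u_b(B)^2}{q(B)}.$$
The sum runs over the classes $B$ of $j$ with $q(B)>0$.

**Lemma 5** *Let $\eta>0$, and let $\tilde L_b\in\mathbb R^R$ for $b\in V$. Suppose that for every $\nu$ some distribution $p$ on moves satisfies*
$$\sum_jp_j\Big(\mathbf E_{(b,y)\sim\nu}\,e^{\eta(L_j-\tilde L_b)(y)}-I_j\Big)\le1+\frac1T.\tag{5}$$
*Then there is a strategy such that against every adversary, with probability $1-O(1/T)$,*
$$\sum_{s\le t}(L_{j_s}-\tilde L_b)(y_s)\le\frac{2\tau}\eta\qquad\text{for all }t\le T\text{ and }b\in V.$$

**Proof:** The strategy keeps a positive distribution $\pi$ on $V$, initially uniform. In each round it chooses a positive $p$, and a positive next state $\pi^{j,B}$ for each move $j$ and each of its classes $B$. Let $B_j(y)$ be the class of $j$ containing $y$, and put
$$\Phi(b,y)=\sum_jp_j\Big(e^{\eta(L_j-\tilde L_b)(y)}+\frac{\pi_b}{\pi^{j,B_j(y)}_b}\Big).$$
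We claim that some choice has $\Phi(b,y)\le2+2/T$ for all $(b,y)$.

Each $\Phi(b,y)$ is convex in the variables $p_j$ and $p_j\pi^{j,B}$, and these range over a convex set. By the minimax theorem, it suffices to show that $\inf\mathbf E_\nu\Phi\le2+1/T$ for each $\nu$.

For a class $B$ with $q(B)>0$, the Cauchy–Schwarz inequality gives
$$\inf_{\pi'}\sum_b\nu(b|B)\frac{\pi_b}{\pi'_b}=\Big(\sum_b\sqrt{\nu(b|B)\pi_b}\Big)^2\le1-\max_b\big(\nu(b|B)-\pi_b\big)^2 .$$
The last step is the usual bound on total variation in terms of Hellinger affinity. Moreover, for each $b$,
$$\sum_Bq(B)\big(\nu(b|B)-\pi_b\big)^2\ge\sum_Bq(B)\big(\nu(b|B)-\nu(b)\big)^2=\sum_B\frac{u_b(B)^2}{q(B)}.$$
So for each move $j$, the mean of the ratio term has infimum at most $1-I_j$. The claim follows from (5).

Make such a choice in every round. Since $\sqrt{xx'}\le(x+x')/2$, the process
$$\pi_b^{-1/2}\exp\Big(\frac\eta2\sum_{s\le t}(L_{j_s}-\tilde L_b)(y_s)\Big)$$
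grows in conditional mean by a factor of at most $1+1/T$ per round. By the maximal inequality for non-negative supermartingales, it reaches $T$ with probability at most $e\sqrt K/T$. Use $\pi_b\le1$ and a union bound over $b$. ■

The following lemma connects the types to the algorithm. If no gamble is very profitable at $q$, then $q$ is close to the sets $C_k$.

**Lemma 6** *Let $\{1,2\}$ be an edge, and let $\lambda\in(0,1]$ and $\epsilon>0$. Suppose that $\Delta_1(q),\Delta_2(q)\le\epsilon$, and that every action $c$ satisfies*
$$\lambda\,q\cdot(L_c-L_1)^2\le100(\Delta_c(q)+\epsilon).$$
*Then for $k=0,1,2$ we have $q([R]\setminus Y_k)=O(\epsilon/\lambda^k)$, and $\Delta_c(q)=O(\epsilon/\lambda^k)$ for all $c\in A_k$.*

**Proof:** We use Hoffman's bound [Hof52]. For a fixed solvable system of linear inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point.

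The cone generated by $C_k$, taken to be $\{0\}$ if $C_k$ is empty, is the solution set of
$$x\ge0,\qquad x\cdot(L_j-L_c)\le0\quad(j=1,2;\ c\in[K]),\qquad x\cdot(L_c-L_1)^2\le0\quad(c\in A_{k-1}),$$
where $A_{-1}=\emptyset$. By the hypotheses and induction on $k$, the point $q$ violates these inequalities by $O(\epsilon/\lambda^k)$. So it lies within $O(\epsilon/\lambda^k)$ of the cone.

On the cone, the coordinates outside $Y_k$ vanish, and so does $x\cdot(L_c-L_1)$ for $c\in A_k$. Both conclusions follow. ■

From now on fix $r\in[0,T]$, take $D$ from Table 1, and put $\bar D=\tau^{30}D$ and $\theta=\tau^{-2}$. The *reserve* against $c\in V$ after round $t$ is
$$x_c=r+\sum_{s\le t}(L_c-L_{g_s})(y_s)\le2T.$$
The player succeeds exactly when all final reserves are non-negative. Given positive reserves, define
$$w=\min_cx_c,\qquad\lambda=\frac{\bar D}w,\qquad\eta=\frac{\tau^4}w,$$
$$N_b=\frac1{x_b}+\theta\sum_{c\in V}\frac1{x_c},\qquad \tilde L_b=\frac1{N_b}\Big(\frac{L_b}{x_b}+\theta\sum_{c\in V}\frac{L_c}{x_c}\Big).\tag{6}$$
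Note that $\theta/w\le N_b\le2/w$. Competing with $\tilde L_b$ allows reserve $b$ to shrink slightly while another reserve grows. This slack will pay for exploration.

**Lemma 7** *If $\max(\bar D,r/2)\le w\le2T$, then the parameters (6) satisfy the hypothesis of Lemma 5.*

**Proof:** Fix $\nu$, write $\Delta_c=\Delta_c(q)$, and choose $a\in V$ with $\Delta_a=0$. The exponents in (5) have absolute value at most $\eta(1+\tau/\lambda)\le1$. Put
$$\Gamma_j=q\cdot(L_j-L_a)+2\eta\,q\cdot(L_j-L_a)^2,$$
$$\Xi=\mathbf E_\nu\big[(L_a-\tilde L_b)(y)+2\eta(L_a-\tilde L_b)^2(y)\big].$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, it suffices to find $p$ with
$$\sum_jp_j\Gamma_j+\Xi-\frac1\eta\sum_jp_jI_j\le\frac1{\eta T}.\tag{7}$$

*The moves.* Let $v_c=q\cdot(L_c-L_a)^2$ and $\psi=\max_{c\in[K]}(\lambda v_c/20-\Delta_c/2)$. Then $\psi\ge0$, and
$$\lambda v_c\le20\psi+10\Delta_c\qquad\text{for all }c.\tag{8}$$
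We have $\eta/\lambda\le\tau^{-26}$. So by (4), the gamble $(a,c)$ with $c$ attaining the maximum has $\Gamma\le-\psi$. Actions and probes satisfy
$$0\le\Gamma_c\le2\Delta_c+\psi,\qquad0\le\Gamma_{(a,y)}\le2\tau q(y)/\lambda.\tag{9}$$

*The comparators.* For $c\in V$ let
$$\beta_c=w/x_c\le1,\qquad\epsilon_c=\Delta_c+\psi+\frac1{\eta T}.$$
Each $\tilde L_b$ is a convex combination in which the weight of $L_c$ lies between $\theta\beta_c/2$ and $2\beta_c/\theta$. In the linear part of $\Xi$, substitute $\nu(b,y)=\nu(b)q(y)+u_b(y)$. In the quadratic part, use Jensen's inequality and (8). This gives
$$\Xi\le\sum_{c\in V}\beta_c\Big(-\frac\theta2\Delta_c+\frac2\theta\sum_b|u_b\cdot(L_a-L_c)|+O(\tau^{-3})\epsilon_c\Big).\tag{10}$$

Call a pair $(j,B)$ a *test for $c$* if $j$ is an action or a probe $(a,y)$, $B$ is a class of $j$, and
$$q(B)(\Gamma_j+\epsilon_c)\le\tau^{-15}w\,\epsilon_c^2.\tag{11}$$

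**Claim.** *For each $c\in V$, the vector $L_a-L_c$ is a linear combination of the indicators $\mathbf 1_B$ of $O(1)$ tests for $c$, with coefficients of size $O(1)$.*

We first deduce (7) from the claim. For each $c$ and each of its tests $(j,B)$, give the move $j$ probability $\beta_c\mu$, where
$$\mu=\frac{\tau^{12}q(B)}{w\epsilon_c}.$$
By (11), $\mu\le\tau^{-3}$ and $\mu\Gamma_j\le\tau^{-3}\epsilon_c$. Give probability $1/2$ to the gamble found above, and the remainder to $a$. Then
$$\sum_jp_j\Gamma_j\le-\frac\psi2+O(\tau^{-3})\sum_c\beta_c\epsilon_c .$$
Each test also satisfies
$$|u_b(B)|\le\sqrt{q(B)I_j}\le\tau^{-5}\epsilon_c+\tau^5\frac{q(B)I_j}{\epsilon_c}=\tau^{-5}\epsilon_c+\tau^{-3}\frac{\mu I_j}\eta .$$
So the middle terms of (10) add up to at most
$$O(\tau^{-3})\sum_c\beta_c\epsilon_c+O(\tau^{-1})\frac1\eta\sum_jp_jI_j.$$
The left side of (7) is therefore at most
$$-\frac\psi2-\frac1{2\tau^2}\sum_c\beta_c\Delta_c+O(\tau^{-3})\sum_c\beta_c\Big(\Delta_c+\psi+\frac1{\eta T}\Big)\le\frac1{\eta T}.$$

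*Proof of the claim.* Write $\epsilon=\epsilon_c$. By (F2), it suffices to represent $d=L_1-L_2$ for an edge with $\Delta_1,\Delta_2\le\epsilon$. Lemma 6 applies to this edge, by (8) and the bound $q\cdot(L_{c'}-L_1)^2\le2v_{c'}+2v_1$. Put
$$H=1/\lambda=w/\bar D,\qquad S=\eta T=\tau^4T/w,\qquad m=\min(H,S).$$
Then $m\ge1$ and $1/\epsilon\le S$. Lemma 6 and (9) give the following estimates.

- The ratio $q(B)/\epsilon$ is always $O(S)$. It is $O(m)$ if $B$ misses $Y_1$, and $O(H^2)$ if $B$ misses $Y_2$.
- For an action $j$, the ratio $(\Gamma_j+\epsilon)/\epsilon$ is always $O(S)$. It is $O(m)$ on $A_1$, and $O(1)$ on $A_0$.
- If $d(y)\neq0$, then $y\notin Y_1$. For the probe $(a,y)$ with class $\{y\}$, the two ratios are thus $O(m)$ and $O(\tau Hm)$.

The product of the two ratios therefore has at most the following order.

| generators of | $W_{01}$ | $W_{02}$ | $W_{11}$ | $W_{0*}$ | $W_{1*},\,W_{*1}$ | $W_{**}$ | probes |
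|---|---|---|---|---|---|---|---|
| product | $H$ | $H^2$ | $m^2$ | $S$ | $HS$ | $S^2$ | $\tau Hm^2$ |

Condition (11) holds whenever the product is $O(\tau^{-16}w)$. The coefficients are $O(1)$, because we can fix in advance one representation of each edge vector in each sum of these spaces that contains it.

If $w\le\tau^{30}D^{3/2}$, then $\tau H^3/w\le\tau^{-29}$. In this case we represent $d=\sum_yd(y)\mathbf 1_y$ by probes. Otherwise $w>\tau^{30}D^{3/2}$, and we use $d\in U_k$, where $k$ is the type of the game.

- *Type 1.* Here $H/w=\tau^{-30}$.
- *Type 2.* Here $(H^2/w)^2(S/w)=\tau^4T/\bar D^4=\tau^{-116}$, so $\min(H^2,S)/w\le\tau^{-38}$. Use $d\in W_{02}+W_{11}$ if $H^2\le S$, and $d\in W_{0*}$ otherwise.
- *Types 3 and 4.* Here $w\ge\tau^{30}\sqrt T$, so $S/w\le\tau^{-56}$. Also $m^2/w\le H^{3/2}S^{1/2}/w=\tau^{-43}$.
- *Type 5.* Either value of $D$ gives $wD\ge T/2$, so $HS/w\le2\tau^{-26}$.
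- *Type 6.* Here $w\ge\tau^{30}T^{2/3}$, so $S^2/w\le\tau^{-82}$.
- *Type 7.* Either value of $D$ gives $w^2D\ge T^2/4$, so $\tau HS^2/w\le4\tau^{-21}$. Probes suffice again. ■

Lemma 7 needs reserves of at least $\bar D$. The algorithm in Fig. 2 first builds them up using messages alone, and then plays the extended game in epochs.

```
for k from 0 to ⌈2D̄⌉ - 1 do                                (warm-up)
    while some a in V has x_a < r + k + 1 do
        fix such an a
        repeat in each round
            if some b in V has x_b < r + k + 2 and L_b(y_t) < L_a(y_t)
                then receive a message and play a best action for y_t
                else play a
        until x_a ≥ r + k + 1
    od
od
repeat                                                     (epochs)
    receive a message and compute the parameters (6)
    run a fresh copy of the strategy of Lemma 5
        until some reserve has at least doubled
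until the game ends
```
*Figure 2: The general algorithm, in advised form. Play stops after round $T$.*

The player can follow this scheme. In the warm-up, the advisor evaluates the if condition. The reserve $x_a$ changes only in message rounds, and after such a round the player knows all reserves. The end of an epoch is announced by the message that starts the next one.

**Theorem 3** *Every non-trivial finite game has exactly one of the seven types, and every type occurs. With $D$ and $\bar r$ as in Table 1, there is $\gamma>0$ such that the following hold for all large $T$ and all $0\le r\le\gamma\bar r$.*

- *For every type, $\Lambda_T(r)=O(D\ln^{33}T)$.*
- *For types $2,\dots,7$, $\Lambda_T(r)=\Omega(D)$.*
- *For type 7 and $r\ge T^{3/4}$, $\Lambda_T(r)=\Theta((T/r)^2)$.*

**Proof:** In view of Section 4 and Lemma 4, only the first bound remains. We analyze Fig. 2.

*The warm-up.* Stage $k$ starts with all reserves at least $r+k$. During the stage, a reserve below $r+k+2$ never decreases, and any other reserve decreases by at most 1 per round. So no reserve ever drops from at least $r+k+1$ to below it, and all reserves stay non-negative.

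Each message raises $x_a$ by at least the smallest positive difference between two entries of $L$. Hence each stage uses $O(1)$ messages, and the warm-up costs $O(\tau\bar D)$. If the game ends during the warm-up, the player has succeeded. Otherwise all reserves reach $r+2\bar D$.

*One epoch.* Consider an epoch whose initial reserves $x_c$ satisfy the hypothesis of Lemma 7. Let $f_c$ be the regret against $c$ accumulated so far in the epoch, divided by $x_c$. The stopping rule ensures that $f_c\ge-2$.

Let $\kappa$ be the cost of the gambles and probes so far in the epoch. The process $e^{-\kappa}$ is a supermartingale under the advised law. By the maximal inequality and Lemma 5, with probability $1-O(1/T)$ we have throughout the epoch
$$\kappa\ge-\tau,\qquad\frac{f_b+\theta\sum_cf_c}{N_b}+\frac\kappa\lambda\le\frac{2w}{\tau^3}\quad\text{for all }b\in V.$$
Call the epoch *good* in this case. Using $\theta/w\le N_b\le2/w$, a good epoch satisfies
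$$f_b\le2K\theta+\frac4{\tau^3}+\frac{2\tau}{\bar D}=O(\tau^{-2}),$$
$$\kappa\le\lambda\Big(\frac{2w}{\tau^3}+\frac{(2+2K\theta)w}\theta\Big)=O(\tau^2\bar D).$$

*All epochs.* Let $J=\lceil2K\ln(2T)\rceil+1$. During at most $J$ good epochs, every reserve retains at least the fraction $(1-O(\tau^{-2}))^J\ge1/2$ of its value after the warm-up. So the reserves stay at least $r/2+\bar D$, and the hypothesis of Lemma 7 continues to hold. By induction and a union bound, all epochs among the first $J$ are good with probability $1-O(\tau/T)$.

A completed good epoch increases $\sum_c\ln x_c$ by at least $\ln2-O(\tau^{-2})\ge1/2$. This sum stays in $[0,K\ln(2T)]$, so the game ends before $J$ epochs are completed.

Thus, with probability at least $1/2$, the advised player has regret at most $r$ and total cost $O(\tau^3\bar D)=O(\tau^{33}D)$. Lemma 3 finishes the proof. ■

## 6 Conclusion and Open Problems

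We have found the exponent of the probability of low regret for every finite prediction game. In the games that [PS00] shows to be unlearnable, and for any small fixed $\varepsilon$, the adversary can force regret above $\varepsilon T$ with probability $1-\exp(-\Theta(\varepsilon^{-2}))$. It can do no better, however long the game lasts.

Types 2 to 6 behave differently. They include the bandit problem with binary losses and every game with minimax rate $T^{2/3}$. In these games, a constant fraction of the minimax rate can be forced with probability tending to one.

We did not optimize the power of the logarithm, and we do not know whether any is needed for types 2 to 7. For type 1, our bounds place $\Lambda_T(0)$ between a constant and a power of $\ln T$, and a finer scale may split this type further.

If the sequence is fixed in advance, the success probability is always at least $1/K$. Its exact limiting value for unlearnable games remains open. Finally, our list of exponents relies on the outcome set being finite, through Lemma 6. It would be interesting to know which exponents occur without that assumption.
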